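# Exact Guessing Exponents of the Shannon Cipher System With a Wiretapper Having Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract* – A wiretapper guesses the plaintext of a Shannon cipher system within distortion $\Delta$, gives up after $L(N)$ attempts, and must fail with probability at most $\exp\{-NE\}$. Besides the cryptogram, he sees noisy versions of the plaintext and of the key. The alphabets are finite, the source and the possibly biased key are memoryless and independent, and the two observations come through separate memoryless channels. The legitimate receiver must always meet a distortion level of its own, over a public channel of any rate that permits this. For every $E>0$ and $\rho>0$ we determine in single-letter form the region of rates of $L(N)$ and of the $\rho$-th moment of the number of guesses. One deterministic cipher is optimal simultaneously for all source and key statistics, observation channels, and distortion measures of the wiretapper. The result extends Haroutunian's theorem, which concerns exact decryption, a uniform key and no side information. It also supplies the cipher missing from that proof and corrects the region away from its corner point.

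## I. Introduction

We consider the cipher system of Shannon [1] in the form shown in Fig. 1. The wiretapper knows the cipher and all the statistics. He intercepts the cryptogram $W$, and he holds a vector $\mathbf Z$ correlated with the plaintext $\mathbf X$ and a vector $\mathbf S$ correlated with the key $\mathbf U$. He submits estimates of $\mathbf X$ until one is accurate enough or his attempts run out.

```
             U                       U
             |                       |
   X ---> Encrypter -----W-----> Decrypter ---> Y
                         |
            Z, S ---> Wiretapper ---> guesses
```
*Fig. 1. The cipher system with an informed wiretapper.*

The study of guessing goes back to Massey [2] and Arikan [3], and distortion was added by Arikan and Merhav [4]. Merhav and Arikan [5] found the exponent of exact guessing in the cipher system. Hayashi and Yamamoto [6] extended it to correlated source outputs, and Hanawal and Sundaresan [7] treated sources with memory.

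Haroutunian [8] combined distortion, reliability and a limit on the number of guesses. He assumed exact decryption, a uniform key of rate $R_K$, and no side information. His theorem describes the rate $R_L$ of the limit and the rate $R$ of the mean number of guesses by the lower bounds

$$
\begin{aligned}
R_L&\ge \max_{P:\,D(P\|P^*)\le E}\min(R_K,R(P,\Delta)),\\
R&\ge \max_{P:\,D(P\|P^*)\le E}\big[\min(R_K,R(P,\Delta))-D(P\|P^*)\big],
\end{aligned}\tag{1}
$$

where $P^*$ is the source distribution and $R(P,\Delta)$ is the rate-distortion function. Weinberger and Merhav [9, footnote 1] pointed out that [8] constructs no cipher that enforces these bounds.

Lossy decryption was treated by Schieler and Cuff [10] for the least distortion in a list, and by Weinberger and Merhav [9] and Issa and Wagner [11] for the probability of a successful guess. In these three works the wiretapper observes only the cryptogram. Villard and Piantanida [12] studied an informed eavesdropper under the equivocation criterion. Guessing with side information but without a cipher is analyzed in [3], [4], [13], and in [14], where the encoder helps the guesser.

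Our aim is to solve the problem of [8] for the whole system of Fig. 1 and for all moments. To our knowledge, neither the reliability trade-off nor the moment exponents were known when the wiretapper has side information about the plaintext. This case cannot be settled by the pattern of (1), that is, by maximizing the $E\to0$ formula over a divergence ball of sources. The answer contains an auxiliary random variable, and it is necessary to let this variable violate the Markov condition of the system (Corollary 3).

Several ideas are borrowed. The comparison of two attacks, and the use of random key-indexed codebooks with doubly exponential concentration, follow [10], [11]. A public layer against an informed eavesdropper appears in [12]. The source part of our cost $\Phi$ has the form of the strong converse exponent of Takeuchi and Watanabe [15], which incorporates Oohama's soft Markov constraint. Conditioning on a rare event is the change of measure of Gu and Effros, developed in [16]. Auxiliary variables built from a message and past symbols are classical [17], and sequential predictions of channel outputs are used in [18]. We quantize such predictions into a vector that the wiretapper can compute. This lets him meet the distortion constraint exactly by the method of types.

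## II. Definitions

All alphabets are finite, $\log$ and $\exp$ are to base 2, and $|a|^+=\max(a,0)$. We write PD for probability distribution.

The pairs $(X_n,Z_n)$, $n\le N$, are i.i.d. with PD $P^*$ on $\mathcal X\times\mathcal Z$. Independently of them, the pairs $(U_k,S_k)$, $k\le K$, are i.i.d. with PD $P_1^*$ on $\mathcal U\times\mathcal S$. Here $K=K(N)\ge1$ and $K/N\to R_K\in[0,\infty)$.

The receiver and the wiretapper have distortion measures
$$d_0:\mathcal X\times\mathcal Y\to[0,\infty),\qquad d:\mathcal X\times\hat{\mathcal X}\to[0,\infty),$$
and levels $\Delta_0,\Delta\ge0$. For each measure, every $x$ has a reproduction letter of distortion zero. The distortion between vectors is the average over their components.

A *cipher* consists of a finite set $\mathcal W_N$, a conditional PD $f_N(w|\mathbf x,\mathbf u)$ on it, and a map $g_N:\mathcal W_N\times\mathcal U^K\to\mathcal Y^N$ such that

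$$d_0(\mathbf x,g_N(w,\mathbf u))\le\Delta_0\quad\text{whenever } f_N(w|\mathbf x,\mathbf u)>0. \tag{2}$$

Given $(\mathbf X,\mathbf U)$, the cryptogram $W$ is drawn from $f_N$ independently of $(\mathbf Z,\mathbf S)$, and $\mathbf Y=g_N(W,\mathbf U)$. The cipher is *deterministic* if $f_N$ takes only the values 0 and 1. *Exact decryption* means that $\mathcal Y=\mathcal X$, $d_0$ is the Hamming measure and $\Delta_0=0$. *Exact guessing* is defined likewise.

A sequence of ciphers is *admissible* if $\limsup N^{-1}\log|\mathcal W_N|\le R_C$. With $R_0$ denoting the rate-distortion function for $d_0$, we assume

$$\max_P R_0(P,\Delta_0)\le R_C\le\infty. \tag{3}$$

This is the condition for $\mathcal X^N$ to have a $\Delta_0$-covering of rate at most $R_C$, and hence for admissible sequences to exist.

A *guessing strategy* with limit $L(N)$ is a list of vectors $\hat{\mathbf x}_l(w,\mathbf s,\mathbf z)\in\hat{\mathcal X}^N$, $l=1,\dots,L(N)$, depending on the wiretapper's *view* $(w,\mathbf s,\mathbf z)$. Let $G_N$ be the first $l$ with $d(\mathbf X,\hat{\mathbf x}_l(W,\mathbf S,\mathbf Z))\le\Delta$. As in [8], we put $G_N=L(N)+1$ if there is none.

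For $E>0$ and $\rho>0$, a pair $(R_L,R)$ is *attained* against a sequence of ciphers if some sequence of strategies satisfies

$$
\begin{gathered}
\lim N^{-1}\log L(N)=R_L,\qquad \limsup N^{-1}\log\mathbb E\,G_N^\rho\le R,\\
\Pr\{G_N>L(N)\}\le\exp\{-NE\}\quad\text{for all large }N.
\end{gathered}\tag{4}
$$

The region $\mathcal R_G(E,\rho)$ consists of the pairs attained against every admissible sequence.

Two conventions differ from [8]. Our error probability is the overall one, averaged over the view. We also allow repeated guesses and treat $R$ as an upper bound, so the trivial restrictions $R\le R_L\le\log|\mathcal X|$ of [8] do not appear.

The *greedy list* chooses, for each view and for $l=1,2,\dots$ in turn, a guess with the largest conditional probability of being the first success.

For a PD $Q$ of $X$ and another variable $A$, the conditional rate-distortion function is
$$R_Q(\Delta|A)=\min I(X\wedge\hat X|A),$$
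where the minimum is over test channels $Q(\hat x|x,a)$ with $\mathbb E\,d(X,\hat X)\le\Delta$.

## III. Formulation of the Result

A *test pair* $\mathbf Q=(Q,Q_1)$ consists of a PD $Q$ of $(X,Z,V,Y)$, with $V$ on any finite alphabet, and a PD $Q_1$ of $(U,S)$, such that
$$Q_{XZ}\ll P^*,\qquad Q_1\ll P_1^*,\qquad \mathbb E_Q\,d_0(X,Y)\le\Delta_0 .$$
No Markov condition is imposed. Computing information quantities under $Q$ and $Q_1$, define

$$\Phi(\mathbf Q)=D(Q_{XZ}\|P^*)+I(Z\wedge VY|X)+|I(X\wedge VY)-R_C|^++R_KD(Q_1\|P_1^*),$$

$$
\begin{aligned}
\Gamma_1(\mathbf Q)&=R_Q(\Delta|VZ),\\
\Gamma_2(\mathbf Q)&=R_KH(U|S)-I(Y\wedge Z|V)+R_Q(\Delta|VYZ),
\end{aligned}
$$

and $\Gamma=\min(\Gamma_1,\Gamma_2)$.

The variable $V$ stands for what the cryptogram discloses, and $\Phi$ is the exponent of the probability of the statistics $\mathbf Q$. The rate $\Gamma_1$ belongs to a direct attack on the plaintext. The rate $\Gamma_2$ belongs to a key search, shortened by both observations and followed by a search around the decrypted vector. Put

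$$\Lambda(E)=\max_{\mathbf Q:\,\Phi(\mathbf Q)\le E}\Gamma(\mathbf Q),\qquad
M_\rho(R_L)=\max_{\mathbf Q}\big[\rho\min(R_L,\Gamma(\mathbf Q))-\Phi(\mathbf Q)\big]. \tag{5}$$

By Lemma 1 below, both maxima are attained with $|\mathcal V|\le|\mathcal X|+5$.

**Theorem 1.** *For the system of Section II, under (3), and for all $E>0$ and $\rho>0$,*

$$\mathcal R_G(E,\rho)=\{(R_L,R):\ R_L\ge\Lambda(E),\ R\ge M_\rho(R_L)\}. \tag{6}$$

*More precisely:*

*(a) Against any admissible sequence of ciphers, every pair in (6) is attained by truncating the greedy list.*

*(b) There is an admissible sequence of deterministic ciphers against which no other pair is attained. It depends only on the alphabets, $K(N)$, $d_0$, $\Delta_0$ and $R_C$, and it serves for all $P^*,P_1^*,d,\Delta,E,\rho$.*

We record three consequences.

**Corollary 1.** *The corner point of the region is*
$$R_L=\Lambda(E),\qquad R=\max_{\mathbf Q:\,\Phi(\mathbf Q)\le E}[\rho\Gamma(\mathbf Q)-\Phi(\mathbf Q)].$$
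*For $R_L\ge\log|\mathcal X|$ the least $R$ is $\max_{\mathbf Q}[\rho\Gamma(\mathbf Q)-\Phi(\mathbf Q)]$.*

*Proof.* Test pairs with $\Phi\le E$ have $\Gamma\le\Lambda(E)$. A test pair with $\Phi>E$ contributes less than $\rho\Lambda(E)-E$ to $M_\rho(\Lambda(E))$, while one attaining $\Lambda(E)$ contributes at least that much. The last claim follows from $\Gamma\le\log|\mathcal X|$. ∎

**Corollary 2.** *For exact decryption, uniform key bits, and constant $Z$ and $S$, the value $\Lambda(E)$ is the first bound in (1), and*
$$M_\rho(R_L)=\max_P\big[\rho\min(R_L,R_K,R(P,\Delta))-D(P\|P^*)\big].$$

*Proof.* Here $\Gamma\le\min(R_K,R(Q_X,\Delta))$ and $\Phi\ge D(Q_X\|P^*)$. Both are equalities when $V$ is constant and $Q_1=P_1^*$. ∎

For $\rho=1$, Corollaries 1 and 2 establish the corner point (1). At larger $R_L$ the second bound in (1) can be too small, because every failure costs $L(N)+1$. For example, take a nonuniform binary source of full support, exact guessing, and $R_K=R_L=1$. Then $M_1(1)$ is the Rényi entropy of order $1/2$, in agreement with [3]. The bound in (1) tends to the smaller Shannon entropy as $E\to0$.

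**Corollary 3.** *Let $X$ be a uniform bit and let $Z$ be its image under an erasure channel with erasure probability $\varepsilon\in(0,1)$. Assume exact decryption, exact guessing, uniform key bits with $R_K\le1$, and constant $S$. Then $\Lambda(0)=\varepsilon R_K$, but for every fixed $E>0$ and $\rho>0$,*
$$\lim_{R_K\to0}\frac{\Lambda(E)}{R_K}=\lim_{R_K\to0}\frac{M_\rho(\Lambda(E))}{\rho R_K}=1 .$$
*In contrast, given $\varepsilon'\in(\varepsilon,1)$, imposing the Markov chain $V-X-Z$ in (5) would give $\Lambda(E)\le\varepsilon'R_K$ for all sufficiently small $E$, uniformly in $R_K$.*

*Proof.* We may take $Q_1=P_1^*$. Then
$$\Gamma=\min(H(X|V),R_K)-I(X\wedge Z|V)\le R_K.$$

For small $E$, the condition $D(Q_{XZ}\|P^*)\le E$ forces both erasure probabilities of $Q_{Z|X}$ to be at most $\varepsilon'$. Further erasures turn this channel into the symmetric erasure channel with parameter $\varepsilon'$. Under the Markov chain, data processing gives $I(X\wedge Z|V)\ge(1-\varepsilon')H(X|V)$, so $\Gamma\le\varepsilon'R_K$. If $\Phi=0$, the chain holds and $Q_{XZ}=P^*$. Hence $\Gamma\le\varepsilon R_K$, with equality when $H(X|V)=R_K$.

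Now let $q\le1/2$ have binary entropy $R_K$. Let $V$ be a uniform bit, and obtain $X$ by flipping it with probability $q$. Erase $X$ surely if $X\ne V$, and with probability $\varepsilon$ otherwise. Then
$$\Phi=q\log(1/\varepsilon),\qquad \Gamma=H(X|VZ)\ge q\log(\varepsilon/q).$$
Since $R_K\sim q\log(1/q)$ as $q\to0$, we obtain $\Phi/R_K\to0$ and $\Gamma/R_K\to1$. ∎

Thus the formula with the Markov chain can be too small by an arbitrarily large factor.

## IV. Proof of Theorem 1

### A. Preliminaries

We use the following facts about types [19, Chs. 2 and 9].

- The number of types is polynomial in $N$.
- A vector of type $Q$ has $P^N$-probability $\exp\{N\mathbb E_Q\log P\}$.
- For a joint type $Q$ of $(A,B)$ and $\mathbf b$ of type $Q_B$, the conditional type class satisfies
$$(N+1)^{-|\mathcal A||\mathcal B|}\exp\{NH(A|B)\}\le|\mathcal T_Q(A|\mathbf b)|\le\exp\{NH(A|B)\}.$$
- The set $\mathcal X^N$ can be covered within distortion $\Delta_0$ by $\exp\{N\max_PR_0(P,\Delta_0)+o(N)\}$ vectors.

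We also use that $R_Q(\Delta|A)$ is continuous in $Q$, and finite, convex and nonincreasing in $\Delta\ge0$ [11, Proposition 1]. For fixed alphabets, all $o(N)$ terms below are uniform over types and vectors.

Set
$$\Phi_1=-\mathbb E_Q\log P^*(X,Z)-H(X)-H(Z|XVY),$$
$$\Phi_2=-\mathbb E_Q\log P^*(X,Z)-H(XZ|VY).$$
Then $\Phi_1=D(Q_{XZ}\|P^*)+I(Z\wedge VY|X)$ and $\Phi_2=\Phi_1+I(X\wedge VY)$. Therefore

$$\Phi=\max(\Phi_1,\Phi_2-R_C)+R_KD(Q_1\|P_1^*). \tag{7}$$

Conditional entropy is concave in the joint PD, so $\Phi$ is convex for a fixed alphabet $\mathcal V$.

**Lemma 1.** *Every test pair can be replaced by one with $|\mathcal V|\le|\mathcal X|+5$, the same $\Phi$, and no smaller $\Gamma$. The maxima (5) are attained, and $\Lambda$ is nonnegative, nondecreasing and continuous on $[0,\infty)$.*

*Proof.* Keep $Q_1$ and the conditional PDs $Q(\cdot|v)$ for $Q(v)>0$, and vary the weights $Q(v)$.

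For $A=VZ$ and for $A=VYZ$ there is a linear function $\ell_A$ of the weights which is at most $R_Q(\Delta|A)$ and equals it at the original weights. If $\Delta=0$, the function $R_Q(0|A)$ is itself linear. If $\Delta>0$, let $-\lambda\le0$ be a subgradient of $R_Q(\cdot|A)$ at $\Delta$ for the original weights, and take
$$\ell_A=\min_{Q(\hat x|x,a)}\big[I(X\wedge\hat X|A)+\lambda\,\mathbb E(d(X,\hat X)-\Delta)\big].$$
This unconstrained minimization separates over $v$, so $\ell_A$ is linear.

Now prescribe the original values of the $|\mathcal X|+5$ linear functions
$$Q_X(x)\ (x\in\mathcal X),\quad \mathbb E\,d_0,\quad \Phi_1+H(X),\quad \Phi_2,\quad \ell_{VZ},\quad \ell_{VYZ}-I(Y\wedge Z|V).$$
The resulting system has a nonnegative solution, and hence one with at most $|\mathcal X|+5$ nonzero weights. These weights sum to one because $Q_X$ is preserved. This proves the first claim.

Fix $|\mathcal V|=|\mathcal X|+5$. The test pairs then form a compact convex set on which $\Phi$ and $\Gamma$ are continuous. This set contains a pair $\mathbf Q^\circ$ with $\Phi=0$ and $\Gamma\ge0$. Indeed, take $Q_1=P_1^*$ and $Q_{XZ}=P^*$, generate $Y$ from $X$ by a channel attaining $R_0(P^*_X,\Delta_0)$, put $V=Y$, and apply the first claim.

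Hence the maxima exist and $\Lambda\ge0$. Monotonicity is clear, and compactness gives right continuity. If $\mathbf Q$ attains $\Lambda(E)$, then $(1-t)\mathbf Q+t\mathbf Q^\circ$ has $\Phi\le(1-t)E$, and its $\Gamma$ tends to $\Lambda(E)$ as $t\to0$. This gives left continuity. ∎

The next lemma says that the upper bound on a conditional type class survives causal dependence.

**Lemma 2.** *Let each $b_n$ be a fixed function of $a_1,\dots,a_{n-1}$. At most $\exp\{NH_Q(A|B)\}$ vectors $\mathbf a$ give $(\mathbf a,\mathbf b)$ the joint type $Q$.*

*Proof.* Define $Q(\cdot|b)$ arbitrarily where $Q(b)=0$. The product $\prod_nQ(a_n|b_n)$ is a PD on $\mathcal A^N$, and it gives each such vector probability $\exp\{-NH_Q(A|B)\}$. ∎

**Lemma 3** (cf. [11, Lemma 4]). *Given a joint type $Q$ of $(X,A)$ and a vector $\mathbf a$ of type $Q_A$, there is a random guess $\hat{\mathbf X}$ such that for every $\mathbf x\in\mathcal T_Q(X|\mathbf a)$,*
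$$\Pr\{d(\mathbf x,\hat{\mathbf X})\le\Delta\}\ge\exp\{-NR_Q(\Delta|A)-o(N)\}.$$

*Proof.* Take an optimal test channel and round down the numbers $NQ(x,a)Q(\hat x|x,a)$. For each $(x,a)$, give the remainder to a letter of distortion zero. This produces a joint type $Q'$ extending $Q$, with $\mathbb E\,d\le\Delta$. By uniform continuity of entropy, $I_{Q'}(X\wedge\hat X|A)\le R_Q(\Delta|A)+o(1)$. A uniform element of $\mathcal T_{Q'}(\hat X|\mathbf a)$ lies in $\mathcal T_{Q'}(\hat X|\mathbf x,\mathbf a)$ with the required probability. ∎

### B. The wiretapper's strategy

The main step shows that on any event which is not too rare, a single guess has a substantial chance of success.

**Proposition 1.** *Fix an admissible sequence of ciphers, $E>0$ and $\delta>0$. For all large $N$ and every event $\Omega$ with $\Pr(\Omega)\ge\exp\{-NE\}$, some function $\hat{\mathbf x}$ of the view satisfies*
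$$\Pr\{d(\mathbf X,\hat{\mathbf x}(W,\mathbf S,\mathbf Z))\le\Delta\mid\Omega\}\ge\exp\{-N(\Lambda(E)+\delta)\}.$$

*Proof.* Write $\tilde P=\Pr(\cdot|\Omega)$, $c=(w,\mathbf s)$ and $\eta=\delta/2$. It suffices to find a randomized guess, since some realization of its randomness does at least as well.

*Step 1: the auxiliary vector.* Choose a finite set $\mathcal V$ of PDs on $\mathcal Z$ such that every PD $p$ satisfies $p\le2^\eta v$ pointwise for some $v\in\mathcal V$. For example, take $v(z)$ proportional to $\lceil kp(z)\rceil$, with an integer $k$ such that $1+|\mathcal Z|/k\le2^\eta$. The set $\mathcal V$ does not depend on $N$ or $\Omega$.

Choose $v_n=v_n(c,z_1,\dots,z_{n-1})\in\mathcal V$ so that

$$\tilde P(Z_n=z\mid c,z_1,\dots,z_{n-1})\le2^\eta v_n(z)\quad\text{for all }z, \tag{8}$$

with an arbitrary choice when the condition has $\tilde P$-probability zero. This defines on the whole probability space a vector $\mathbf V$ which is a function of the view.

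There are polynomially many pairs of types. Hence for some $\mathbf Q=(Q,Q_1)$ the event
$$\Omega_0=\{(\mathbf X,\mathbf Z,\mathbf V,\mathbf Y)\text{ has type }Q,\ \ (\mathbf U,\mathbf S)\text{ has type }Q_1\}$$
satisfies $\tilde P(\Omega_0)\ge\exp\{-o(N)\}$. This event has positive probability, so by (2) $\mathbf Q$ is a test pair.

*Step 2: the cost of $\mathbf Q$.* We bound $\Pr(\Omega_0)$ under the original law. The type $Q_1$ has probability at most $\exp\{-KD(Q_1\|P_1^*)\}$. For $(\mathbf u,\mathbf s)$ of that type,
$$\Pr(\Omega_0|\mathbf u,\mathbf s)=\exp\{N\mathbb E_Q\log P^*\}\sum_{\mathbf x,w,\mathbf z}f_N(w|\mathbf x,\mathbf u)\,\mathbf 1\{(\mathbf x,\mathbf z,\mathbf v,\mathbf y)\text{ has type }Q\}.$$
Once $w$ is fixed, $\mathbf y$ is fixed and $v_n$ depends only on $z_1,\dots,z_{n-1}$. We bound the sum in two ways.

First, there are at most $\exp\{NH(X)\}$ choices of $\mathbf x$. For each $(\mathbf x,w)$, Lemma 2 leaves at most $\exp\{NH(Z|XVY)\}$ choices of $\mathbf z$. Since $\sum_wf_N(w|\mathbf x,\mathbf u)=1$, the conditional probability is at most $\exp\{-N\Phi_1\}$.

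Second, for each $w$, Lemma 2 leaves at most $\exp\{NH(XZ|VY)\}$ choices of $(\mathbf x,\mathbf z)$. Since $f_N\le1$, the conditional probability is at most $|\mathcal W_N|\exp\{-N\Phi_2\}$.

By (7), $\Pr(\Omega_0)\le\exp\{-N\Phi(\mathbf Q)+o(N)\}$. On the other hand, $\Pr(\Omega_0)\ge\Pr(\Omega)\tilde P(\Omega_0)$. Thus $\Phi(\mathbf Q)\le E+o(1)$, and Lemma 1 gives

$$\Gamma(\mathbf Q)\le\Lambda(E)+o(1). \tag{9}$$

*Step 3: the direct attack.* Use Lemma 3 with $\mathbf a=(\mathbf V,\mathbf Z)$, guessing arbitrarily if $\mathbf a$ has the wrong type. Under $\tilde P$ the success probability is at least
$$\tilde P(\Omega_0)\exp\{-N\Gamma_1-o(N)\}\ge\exp\{-N\Gamma_1-o(N)\}.$$

*Step 4: the key attack.* Given the view $(c,\mathbf z)$, draw $\mathbf U'$ from $\tilde P(\mathbf u|c,\mathbf z)$ using fresh randomness. Then use Lemma 3 with $\mathbf a=(\mathbf V,g_N(W,\mathbf U'),\mathbf Z)$. The success probability is at least

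$$\tilde P(\Omega_0,\mathbf U'=\mathbf U)\exp\{-NR_Q(\Delta|VYZ)-o(N)\}. \tag{10}$$

Let $\mathcal F$ be the set of triples $(c,\mathbf u,\mathbf z)$ with $\tilde P(\Omega_0,c,\mathbf u,\mathbf z)>0$. We have $\tilde P(\mathbf u|c,\mathbf z)\ge\tilde P(\Omega_0,c,\mathbf u,\mathbf z)/\tilde P(c,\mathbf z)$. Together with the Cauchy–Schwarz inequality, this gives

$$\tilde P(\Omega_0,\mathbf U'=\mathbf U)\ge\sum_{\mathcal F}\frac{\tilde P(\Omega_0,c,\mathbf u,\mathbf z)^2}{\tilde P(c,\mathbf z)}\ge\frac{\tilde P(\Omega_0)^2}{\sum_{\mathcal F}\tilde P(c,\mathbf z)}. \tag{11}$$

For a triple in $\mathcal F$, the vectors $(\mathbf z,\mathbf v,\mathbf y)$ have type $Q_{ZVY}$. By (8) and nonnegativity of divergence,
$$\tilde P(\mathbf z|c)\le\exp\Big\{N\eta+N\sum_{v,z}Q(v,z)\log v(z)\Big\}\le\exp\{N\eta-NH(Z|V)\}.$$
For each $c$, at most $\exp\{KH(U|S)\}$ keys occur in $\mathcal F$. For each $(c,\mathbf u)$, at most $\exp\{NH(Z|VY)\}$ vectors $\mathbf z$ occur, by Lemma 2. Consequently
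$$\sum_{\mathcal F}\tilde P(c,\mathbf z)\le\exp\{KH(U|S)-NI(Y\wedge Z|V)+N\eta\}.$$
By (10) and (11), the key attack succeeds with probability at least $\exp\{-N(\Gamma_2+\eta)-o(N)\}$.

The better of the two attacks, together with (9), proves the proposition. ∎

*Proof of Theorem 1(a).* Let $G$ be the index of the first success in the unlimited greedy list. We claim that for all $E'>0$ and $\delta>0$, and for large $N$,

$$\Pr\{G>\exp\{N(\Lambda(E')+\delta)\}\}\le\exp\{-NE'\}. \tag{12}$$

Put $\gamma=\exp\{-N(\Lambda(E')+\delta/2)\}$. As long as $\Pr\{G>l\}\ge\exp\{-NE'\}$, Proposition 1 applies to $\Omega=\{G>l\}$. The next greedy guess is at least as good as the one it provides, so
$$\Pr\{G>l+1\}\le(1-\gamma)\Pr\{G>l\}.$$
The tail is therefore at most $\exp\{-NE'\}$ after $\lceil NE'/\gamma\rceil$ guesses. Since $\Lambda\ge0$, this proves (12).

Let $R_L\ge\Lambda(E)$. Take for $L(N)$ the least integer $l\ge\exp\{NR_L\}$ with $\Pr\{G>l\}\le\exp\{-NE\}$. By (12) its rate is $R_L$. The truncated list has $G_N=\min(G,L(N)+1)$.

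To bound the moment, fix $\delta>0$ and a positive integer $n$ with $n\delta\ge\rho R_L$. Put $t_0=0$ and $t_k=\exp\{N(\Lambda(k\delta)+\delta)\}$ for $1\le k\le n$. Splitting according to $t_{k-1}<G\le t_k$ and using (12), we get

$$\mathbb E\,G_N^\rho\le\sum_{k=1}^n\min(t_k,L(N)+1)^\rho\exp\{-N(k-1)\delta\}+(L(N)+1)^\rho\exp\{-Nn\delta\}. \tag{13}$$

A test pair attaining $\Lambda(k\delta)$ shows that
$$\rho\min(R_L,\Lambda(k\delta))-k\delta\le M_\rho(R_L).$$
The case $k=0$ gives $M_\rho(R_L)\ge0$, which covers the last term of (13). So every term has exponent at most $M_\rho(R_L)+(\rho+1)\delta$. The strategy does not depend on $\delta$, and letting $\delta\to0$ completes the proof. ∎

### C. The cipher

From now on $|\mathcal V|=|\mathcal X|+5$.

**Proposition 2.** *There is an admissible sequence of deterministic ciphers, depending only on the data listed in Theorem 1(b), with the following property. For all $P^*,P_1^*,d,\Delta$, every test pair $\mathbf Q$, every $\delta>0$ and all large $N$, any strategy with at most $\exp\{N(\Gamma(\mathbf Q)-\delta)\}$ guesses fails with probability at least $\exp\{-N(\Phi(\mathbf Q)+\delta)\}$.*

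*Proof. Step 1: codebooks.* A *mode* $\tau$ consists of an $N$-type of $(X,V,Y)$ with $\mathbb E\,d_0\le\Delta_0$ and a $K$-type of $U$. The number $m$ of modes is polynomially bounded in $N$. For each mode put
$$J_\tau=\big\lceil\exp\{N\min(R_C,I_\tau(X\wedge VY))\}\big\rceil.$$
Independently for $j=1,\dots,J_\tau$, draw $\mathbf v_j$ uniformly from $\mathcal T_\tau(V)$. Given these vectors, draw $\mathbf y_{j,\mathbf u}$ uniformly from $\mathcal T_\tau(Y|\mathbf v_j)$, independently for all $j$ and all $\mathbf u\in\mathcal T_\tau(U)$. Say that $j$ *matches* $(\mathbf x,\mathbf u)$ if $\mathbf u$ and $(\mathbf x,\mathbf v_j,\mathbf y_{j,\mathbf u})$ have the types prescribed by $\tau$.

For large $N$ some realization has the following two properties in every mode.

(i) Each $(\mathbf x,\mathbf u)$ is matched by at most $\exp\{o(N)\}$ indices.

(ii) Let the types $Q'$ of $(X,Z,V,Y,\hat X)$ and $Q_1$ of $(U,S)$ extend $\tau$, and fix any $j,\mathbf s,\mathbf z,\hat{\mathbf x}$. Count the pairs $(\mathbf x,\mathbf u)$ for which $(\mathbf u,\mathbf s)$ has type $Q_1$ and $(\mathbf x,\mathbf z,\mathbf v_j,\mathbf y_{j,\mathbf u},\hat{\mathbf x})$ has type $Q'$. Their number is at most $(\mu+b)\exp\{o(N)\}$, where
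$$\mu=\exp\{KH(U|S)+NH(XY|ZV\hat X)-NH(Y|V)\},\qquad b=\exp\{NH(X|ZVY\hat X)\}.$$

To see this, let $\xi$ be a sum of independent variables with values in $[0,\beta]$. Since $2^t\le1+t$ on $[0,1]$, we have $\mathbb E\,2^{\xi/\beta}\le2^{2\mathbb E\xi/\beta}$. Markov's inequality gives

$$\Pr\{\xi\ge2\mathbb E\xi+N^2\beta\}\le2^{-N^2}. \tag{14}$$

The count in (i) is a sum of $J_\tau$ independent indicators, each of mean at most $\exp\{-NI(X\wedge VY)+o(N)\}$. Its mean is therefore at most $\exp\{o(N)\}$.

Given $\mathbf v_j$, the count in (ii) is a sum of at most $\exp\{KH(U|S)\}$ independent terms, one for each key. Each term is at most $b$. Its mean is at most
$$|\mathcal T_{Q'}(XY|\mathbf z,\mathbf v_j,\hat{\mathbf x})|\,/\,|\mathcal T_\tau(Y|\mathbf v_j)|,$$
so the sum has mean at most $\mu\exp\{o(N)\}$.

There are only $\exp\{O(N)\}$ counts in all. Thus (14) and the union bound give a realization with (i) and (ii), which we fix.

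*Step 2: encryption.* Let $\mathcal D_\tau$ be the set of pairs $(\mathbf x,\mathbf u)$ that have a match in mode $\tau$. Counting the matching triples $(j,\mathbf u,\mathbf x)$ and using (i), we obtain

$$|\mathcal D_\tau|\ge J_\tau\exp\{KH(U)+NH(X|VY)-o(N)\}. \tag{15}$$

Choose disjoint subsets $\mathcal D'_\tau\subseteq\mathcal D_\tau$ of sizes $\lfloor|\mathcal D_\tau|/(Nm)\rfloor$. This can be done in order of increasing $|\mathcal D_\tau|$, because the modes preceding $\tau$ use at most $(m-1)|\mathcal D_\tau|/(Nm)$ pairs.

Encrypt $(\mathbf x,\mathbf u)\in\mathcal D'_\tau$ as $(\tau,j)$, where $j$ is its first match, and decrypt this cryptogram as $\mathbf y_{j,\mathbf u}$. For all other pairs use a *default cipher* with a separate set of cryptograms: send the index of a vector of a fixed smallest $\Delta_0$-covering of $\mathcal X^N$ that covers $\mathbf x$.

The cipher is deterministic and satisfies (2). It is admissible by (3) and the choice of $J_\tau$. The construction has not used $P^*,P_1^*,d$ or $\Delta$.

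*Step 3: reduction to types.* If $\Gamma(\mathbf Q)<\delta$, no guess is allowed and the claim is trivial. Assume $\Gamma(\mathbf Q)\ge\delta$.

Round down the entries of $NQ$ and give the remainder to a point with $P^*(x,z)>0$ and $d_0(x,y)=0$. Round $KQ_1$ in the same way within the support of $P_1^*$. The resulting types are test pairs, and by continuity their $\Phi$ and $\Gamma$ converge to those of $\mathbf Q$. This includes the case $R_K=0$, in which neither function depends on $Q_1$. It thus suffices to give uniform estimates for a pair of types $\mathbf Q$ with $\Gamma\ge\delta/2$.

Let $\tau$ be the mode formed by its marginals. Since $\Gamma\le\Gamma_2\le R_KH(U)+H(X|VY)$, the right side of (15) grows exponentially. Hence (15) also holds for $|\mathcal D'_\tau|$.

*Step 4: a set that is hard to guess.* Let $\Omega$ consist of all $(\mathbf x,\mathbf z,\mathbf u,\mathbf s)$ such that

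- $(\mathbf x,\mathbf u)\in\mathcal D'_\tau$, with cryptogram $(\tau,j)$;
- $(\mathbf u,\mathbf s)$ has type $Q_1$;
- $(\mathbf x,\mathbf z,\mathbf v_j,\mathbf y_{j,\mathbf u})$ has type $Q$.

Counting the choices of $\mathbf z$ and $\mathbf s$ for each $(\mathbf x,\mathbf u)$ gives

$$|\Omega|\ge J_\tau\exp\{KH(US)+NH(XZ|VY)-o(N)\}. \tag{16}$$

All elements of $\Omega$ have the same probability, namely $\exp\{N\mathbb E_Q\log P^*+K\mathbb E_{Q_1}\log P_1^*\}$. Since $\Phi_2-\min(R_C,I(X\wedge VY))=\max(\Phi_1,\Phi_2-R_C)$, formulas (7) and (16) yield

$$\Pr(\Omega)\ge\exp\{-N\Phi(\mathbf Q)-o(N)\}. \tag{17}$$

The number $\nu$ of views produced by $\Omega$ is at most $J_\tau\exp\{KH(S)+NH(Z|V)\}$. Put
$$\Theta=R_KH(U|S)+H(X|ZVY)-I(Y\wedge Z|V).$$
Then (16) implies

$$|\Omega|\ge\nu\exp\{N\Theta-o(N)\}. \tag{18}$$

Fix one of these views and one guess $\hat{\mathbf x}$. Each element of $\Omega$ with this view on which the guess succeeds determines a type $Q'$ extending $Q$, with $\mathbb E_{Q'}d(X,\hat X)\le\Delta$. For such $Q'$,
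$$H(X|ZVY\hat X)\le H(X|ZVY)-R_Q(\Delta|VYZ)=\Theta-\Gamma_2 .$$
Also $I(XY\wedge\hat X|ZV)\ge I(X\wedge\hat X|ZV)\ge\Gamma_1$, so
$$
\begin{aligned}
H(XY|ZV\hat X)-H(Y|V)&\le H(XY|ZV)-H(Y|V)-\Gamma_1\\
&=\Theta-R_KH(U|S)-\Gamma_1 .
\end{aligned}
$$
Thus both $\mu$ and $b$ in (ii) are at most $\exp\{N(\Theta-\Gamma)+o(N)\}$. Summing over the polynomially many $Q'$, we find that the guess succeeds on at most $\exp\{N(\Theta-\Gamma)+o(N)\}$ elements with this view.

By (18), a strategy with $l$ guesses for each view succeeds on a fraction at most $l\exp\{-N\Gamma+o(N)\}$ of $\Omega$. For the values of $l$ allowed in the proposition, this is below $1/2$ when $N$ is large. The elements of $\Omega$ are equiprobable, so (17) finishes the proof. ∎

*Proof of Theorem 1(b).* Suppose that (4) holds against the ciphers of Proposition 2.

If $R_L<\Lambda(E)$, Lemma 1 gives $E'\in(0,E)$ and $\delta>0$ with $R_L<\Lambda(E')-\delta$ and $E'+\delta<E$. Apply Proposition 2 to a test pair attaining $\Lambda(E')$. The error probability is then at least $\exp\{-N(E'+\delta)\}$ for large $N$, contrary to (4). Hence $R_L\ge\Lambda(E)$.

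Next take any test pair and any $\delta>0$. Apply Proposition 2 to the first $l=\min(L(N),\lfloor\exp\{N(\Gamma-\delta)\}\rfloor)$ guesses. When they all fail, $G_N\ge l+1$. Therefore
$$\mathbb E\,G_N^\rho\ge\min\big(L(N),\exp\{N(\Gamma-\delta)\}\big)^\rho\exp\{-N(\Phi+\delta)\}.$$
Letting $N\to\infty$ and then $\delta\to0$, and maximizing over test pairs, we obtain $R\ge M_\rho(R_L)$. This proves (b), and (a) and (b) together give (6). ∎

*Remark.* The exponents in (4) are governed by rare events, so optimality for them does not by itself protect typical plaintexts (see [11, Section II]). The two aims are compatible, however. Each $\mathcal D_\tau$ lies in one product of type classes, so the sets $\mathcal D'_\tau$ have total probability at most $1/N$. The estimates above used no property of the default cipher other than admissibility. Hence any admissible sequence of ciphers can be made optimal in the sense of (6) by changing it on a set of probability at most $1/N$.

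## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[2] J. L. Massey, "Guessing and entropy," *Proc. IEEE Int. Symp. Inf. Theory*, 1994.

[3] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] E. Arikan and N. Merhav, "Guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] N. Merhav and E. Arikan, "The Shannon cipher system with a guessing wiretapper," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[6] Y. Hayashi and H. Yamamoto, "Coding theorems for the Shannon cipher system with a guessing wiretapper and correlated source outputs," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[7] M. K. Hanawal and R. Sundaresan, "The Shannon cipher system with a guessing wiretapper: General sources," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

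[8] E. A. Haroutunian, "On the Shannon cipher system with a wiretapper guessing subject to distortion and reliability requirements," arXiv:1008.0961.

[9] N. Weinberger and N. Merhav, "A large deviations approach to secure lossy compression," arXiv:1504.05756.

[10] C. Schieler and P. Cuff, "The henchman problem: Measuring secrecy by the minimum distortion in a list," arXiv:1410.2881.

[11] I. Issa and A. B. Wagner, "Measuring secrecy by the probability of a successful guess," arXiv:1507.02342.

[12] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," arXiv:1105.1658.

[13] A. Girish, A. P. Motter and E. Telatar, "Tail exponents of conditional guesswork via the method of types," arXiv:2608.17949.

[14] R. Graczyk, A. Lapidoth, N. Merhav and C. Pfister, "Guessing based on compressed side information," arXiv:2106.13341.

[15] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," arXiv:2209.10275.

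[16] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[18] D. Cao, "Second-order image characterization with distortion and secrecy," arXiv:2610.09472.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.
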